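# Mean and quantile regression under the simplifying assumption: calibration and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a copula by its partial vine copula changes the conditional distribution of the response given the covariates. We ask which relation between the true and the simplified conditional distribution is guaranteed to survive. If the vine never conditions on the response, the simplified distribution is probabilistically calibrated, and we prove that, as the dimension grows, this is the only restriction. It follows that the best-possible dimension-free bounds for the $L^1$-error are $\frac7{12}$ for the mean, $\frac12+\frac32\tau(1-\tau)$ for the $\tau$-quantile, and $\frac23$ for the conditional distribution function. If the vine does condition on the response, there is no restriction at all, even for two independent covariates.

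*Keywords:* copulas, regression, quantiles, partial vine copula, calibration

## 1. Introduction

Copula-based regression fits a copula to the covariates $\mathbf X$ and the response $Y$ and then reads off conditional means and quantiles. With several covariates, a common choice is a simplified vine copula [2, 9]. Under regularity conditions, stepwise estimators of such models converge to the partial vine copula $\psi(C)$ of the true copula $C$, whether or not the simplifying assumption holds [14]. The systematic error of the method is thus the difference between the regression functions of $C$ and $\psi(C)$.

Kaiser and Trutschnig [7] proved that two copulas with the same covariate distribution have regression functions at $L^1$-distance at most $\frac12$. They also observed that the so-called cube copula and its partial vine copula reach half of this value. Their example leads us to ask how large
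$$
\mathbb E\,|r_C(\mathbf X)-r_{\psi(C)}(\mathbf X)|^p\qquad\text{and}\qquad \mathbb P\big(|Q^\tau_C(\mathbf X)-Q^\tau_{\psi(C)}(\mathbf X)|\ge a\big)
$$
can be, where $r$ and $Q^\tau$ denote mean and quantile regression functions. Both are instances of a more basic question: *which joint distributions can the true and the simplified conditional distribution function of $Y$ given $\mathbf X$ have?*

The answer depends on the position of the response in the vine. If it lies in no conditioning set, as in [2, 9], then the simplified conditional distribution function evaluated at $Y$ is uniform. Our main result is the converse: along any sequence of such vines of growing dimension, every joint distribution with this property can be approximated (Theorems 6 and 7). The resulting sharp bounds exceed the value $\frac12$ from [7], which is possible because $\psi(C)$ need not preserve the distribution of the covariates. For every other vine, every joint distribution compatible with a uniform response can be approximated in fixed dimension (Theorem 8). In the setting of the cube example, the worst case is then the full distance $\frac12$.

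The size of the error caused by the simplifying assumption was raised as a problem by Nagler and Czado [12] and is surveyed in [11]. Mroz, Fuchs and Trutschnig [10] showed that the uniform distance between $C$ and $\psi(C)$ can be $\frac3{16}$ in dimension three. Kokol Bukovšek, Stopar and Trutschnig [8] showed that copulas with uniform $(d-1)$-marginals reach $D_1$-distance $\frac13$ from the independence copula, which is their partial vine copula. Dette, Van Hecke and Volgushev [3] studied the different error caused by misspecified parametric families. It is well known that calibrated forecasts can be poor [5, 6]. What is new here is that partial vine copulas approximate all of them. We know of no earlier sharp bounds for their regression error.

Section 2 fixes notation and Section 3 proves the two characterizations. Sections 4 and 5 derive the bounds for mean and quantile regression. Section 4 also shows that growing dimension is necessary in Theorem 7.

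## 2. Notation and Preliminaries

We write $\mathbb I=[0,1]$, $I_{N,i}=(\frac{i-1}N,\frac iN)$ and $\mathbb Z_n=\{0,\dots,n-1\}$. Lebesgue measure is $\lambda$, and $\Pi$ is the independence copula. For $d\ge3$ let $\mathcal C^d_{ac}$ be the family of absolutely continuous $d$-dimensional copulas.

Given $(\mathbf X,Y)=(X_1,\dots,X_d)\sim C$, we let $\mu_C$ be the measure of $C$ and $K_C$ the Markov kernel of $Y$ given $\mathbf X$. The copula of $\mathbf X$ is always called $A$, and $C$ is a *linkage* if $A=\Pi$. As in [7], $\|\cdot\|_{A,p}$ is the norm of $L^p(\mu_A)$ for $p\in[1,\infty)$, and
$$
r_C(\mathbf x)=\int_{\mathbb I}K_C(\mathbf x,(y,1])\,dy,\qquad Q_C^\tau(\mathbf x)=\inf\{y:K_C(\mathbf x,[0,y])\ge\tau\},
$$
$$
D_{A,p}(C,C')^p=\int_{\mathbb I}\big\|K_C(\cdot,[0,y])-K_{C'}(\cdot,[0,y])\big\|_{A,p}^p\,dy .
$$
Jensen's inequality gives $\|r_C-r_{C'}\|_{A,p}\le D_{A,p}(C,C')$. If $C'$ also has covariate copula $A$, then by [7, Corollary 6 and Lemma 17]
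$$
\|r_C-r_{C'}\|^p_{A,p}\le\tfrac1{p+1},\qquad D_{A,p}(C,C')^p\le\tfrac12. \tag{1}
$$

A regular vine on $\{1,\dots,d\}$ has exactly one edge with conditioned set $\{a,b\}$ for each $a\ne b$. Let $\Delta(a,b)=\Delta(b,a)\subseteq\{1,\dots,d\}\setminus\{a,b\}$ be its conditioning set. We use two standard facts [1, 4]:

- **(V1)** Some edge has $|\Delta(a,b)|=d-2$.
- **(V2)** For each ordered pair $(a,b)$, the set $\Delta(a,b)$ has an enumeration $c_1,\dots,c_l$ with $\Delta(a,c_i)=\{c_1,\dots,c_{i-1}\}$.

In particular,
$$
c\in\Delta(a,b)\ \Longrightarrow\ b\notin\Delta(a,c). \tag{2}
$$

Following [14], and using the enumeration in (V2), define pseudo-observations $U_{a;b}$ and random distribution functions $H_{a;b}$ recursively by
$$
U_{a;b}=H_{a;c_l}\circ\dots\circ H_{a;c_1}(X_a),\qquad H_{a;b}(u)=\mathbb P(U_{a;b}\le u\mid U_{b;a}). \tag{3}
$$
Thus $U_{a;b}$ is a function $u_{a;b}$ of $X_a$ and $\mathbf X_{\Delta(a,b)}$. Let $B_{ab}$ be the distribution function of $(U_{a;b},U_{b;a})$ and $\beta_{ab}$ its density. The *partial vine copula* $\psi(C)$ is the simplified vine copula with pair copulas $B_{ab}$. Its density is $\prod_{a<b}\beta_{ab}(u_{a;b},u_{b;a})$. Edges with $B_{ab}=\Pi$ contribute identity maps to (3).

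Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *For $C\in\mathcal C^d_{ac}$, every $B_{ab}$ is an absolutely continuous copula, and $\mu_C\ll\mu_{\psi(C)}$. In particular, $K_{\psi(C)}(\mathbf x,\cdot)$ is uniquely determined for $\mu_A$-almost every $\mathbf x$.*

We call the vine a *regression vine* if $d$ lies in no conditioning set. By (V1) and (V2), we may and do then number the covariates so that $\Delta(a,d)=\{1,\dots,a-1\}$. Only the edges $\{a,d\}$ contribute factors depending on $y$ to the density, so
$$
K_{\psi(C)}(\mathbf X,[0,y])=H_{d;d-1}\circ\dots\circ H_{d;1}(y). \tag{4}
$$

**Lemma 2.** *For every $M$ there is $d_0$ with the following property. Each regression vine with $d\ge d_0$ has indices $a_1<b_1<\dots<a_M<b_M\le d-4$ such that, for $k<l$, the set $\Delta(b_k,b_l)$ does not contain both $a_k$ and $a_l$.*

Let $\mathcal F$ be the space of continuous distribution functions on $\mathbb I$ (so $F(0)=0$ and $F(1)=1$) with the uniform metric. Let $\mathcal F^1$ consist of those with a continuous, strictly positive derivative on $\mathbb I$. This subset is dense and convex, and it is a group under composition.

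A *pair* is a random element $(G,F)$ of $\mathcal F^2$ with $\mathbb EG=\mathrm{id}$. It comes with a uniform variable $Y$ whose conditional distribution function given $(G,F)$ is $G$. The pair is *calibrated* if $F(Y)$ is uniform, which is probabilistic calibration in the sense of [5]. Every $C\in\mathcal C^d_{ac}$ yields the pair
$$
G_C=K_C(\mathbf X,[0,\cdot\,]),\qquad F_C=K_{\psi(C)}(\mathbf X,[0,\cdot\,]).
$$

## 3. Attainable Conditional Distributions

### 3.1. Regression vines

We begin with the necessary condition, which is implicit in [14].

**Lemma 3.** *For a regression vine, every pair $(G_C,F_C)$ is calibrated.*

*Proof.* By (3) and (4), $F_C(Y)=H_{d;d-1}(U_{d;d-1})$ is a conditional probability integral transform, hence uniform. ∎

For the converse we first treat smooth pairs with finitely many values. Fix weights $\pi_1,\dots,\pi_m>0$ and $G_j,F_j\in\mathcal F^1$ with
$$
\sum_{j=1}^m\pi_jG_j=\mathrm{id}=\sum_{j=1}^m\pi_j\,G_j\circ F_j^{-1}. \tag{5}
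$$
The second identity expresses calibration.

Each factor in (4) has to be a true conditional distribution function given a single variable. To arrange this, we split $F_j$ into many maps close to the identity and hide them among random maps that cancel. As in randomized response [15], no single factor then says much about $j$. The required identities hold up to uniformly small errors, and one event of small probability corrects all of them at once.

**Lemma 4 (factorization).** *Assume (5) and let $\eta\in(0,1)$. There are integers $M,R$, maps $h_{k,l}\in\mathcal F^1$ for $1\le k\le M$ and $l\in\mathbb Z_R$, probability vectors $w_1,\dots,w_m$ on $\mathbb Z_R^M$, and a random element $(Y,\mathbf L)$ of $\mathbb I\times\mathbb Z_R^M$ with bounded density $f$, such that, with $V_0=Y$ and $V_k=h_{k,L_k}(V_{k-1})$:*

1. *$Y$ is uniform, and each $(L_k,V_k)$ is uniform on $\mathbb Z_R\times\mathbb I$;*
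2. *$h_{M,l_M}\circ\dots\circ h_{1,l_1}=F_j$ whenever $w_j(\mathbf l)>0$;*
3. *$f-(1-\eta)f_0$ has a positive lower bound, where $f_0(y,\mathbf l)=\sum_j\pi_jG_j'(y)w_j(\mathbf l)$.*

*Proof.* (i) *The maps.* Choose $q\in\mathbb N$ so large that $R=3q+1$ satisfies
$$
(1-\eta)\frac{(1+1/q)^2}{3q}\le\frac{1-\eta/2}{R}. \tag{6}
$$
For $t\in\mathbb I$, $n\in\mathbb N$ and $1\le i\le n$ put
$$
\Gamma_{j,t}=(1-t)G_j+t\,G_j\circ F_j^{-1},\qquad g_{i,j}=\Gamma_{j,i/n}^{-1}\circ\Gamma_{j,(i-1)/n}.
$$
Then $\sum_j\pi_j\Gamma_{j,t}=\mathrm{id}$. Moreover $g_{i,j}\circ\dots\circ g_{1,j}=\Gamma_{j,i/n}^{-1}\circ G_j$, which equals $F_j$ for $i=n$.

The function $(t,y)\mapsto\Gamma_{j,t}'(y)$ is continuous and positive on $\mathbb I^2$. Hence $g_{i,j}\to\mathrm{id}$ in $C^1$ as $n\to\infty$, uniformly in $i$ and $j$, and the same holds for each fixed compositional power $g_{i,j}^s$, $s\in\mathbb Z$. Fix $n$ so large that
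$$
q\,(g_{i,j}^{-1}+\mathrm{id}+g_{i,j})'<R,\qquad(\Gamma_{j',t}\circ g_{i,j}^s)'\le\big(1+\tfrac1q\big)\Gamma_{j',i/n}' \tag{7}
$$
for all $i,j,j'$, all $|s|\le q+1$ and $t\in\{\frac{i-1}n,\frac in\}$.

Divide $M=3qmn$ steps into consecutive runs of length $3q$, indexed by $(i,j)$ in lexicographic order. Give each label $l\in\{1,\dots,3q\}$ an exponent $e(l)\in\{-1,0,1\}$, using each value $q$ times. For step $k$ in run $(i,j)$ set
$$
h_{k,l}=g_{i,j}^{e(l)}\quad(l\neq0),\qquad h_{k,0}=R\cdot\mathrm{id}-q\,(g_{i,j}^{-1}+\mathrm{id}+g_{i,j}).
$$
These maps lie in $\mathcal F^1$ by (7), and $\sum_lh_{k,l}=R\cdot\mathrm{id}$.

(ii) *The main part of the distribution.* Define $\mathbb P_0$ as follows. Draw $J$ with weights $\pi_j$, and then $Y$ from $G_J$. Given $J$, and independently of $Y$, let the exponents in run $(i,j)$ be a uniformly random arrangement of the values $-1,0,1$ with multiplicities
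$$
(q,q,q)\ \text{ if }j\ne J,\qquad(q,q-1,q+1)\ \text{ if }j=J.
$$
Choose $L_k$ uniformly among the $q$ labels with the $k$-th exponent. Let $w_j$ be the distribution of $\mathbf L$ given $J=j$, so that $(Y,\mathbf L)$ has density $f_0$. Run $(i,j)$ composes to $g_{i,j}$ if $j=J$ and to the identity otherwise. This proves assertion 2.

If step $k$ lies in run $(i,j)$, then $V_k=g_{i,j}^s\circ\Gamma_{J,t}^{-1}\circ G_J(Y)$, where $s$ and $t$ are as in (7) and are determined by $(J,\mathbf L)$. Given $(J,\mathbf L)$, the density of $V_k$ is therefore at most $(1+\frac1q)\Gamma'_{J,i/n}$. Also $\mathbb P_0(L_k=l\mid J)\le(1+\frac1q)/(3q)$. Averaging over $J$ shows that the density $\phi_k$ of $(L_k,V_k)$ satisfies
$$
\phi_k\le\frac{(1+1/q)^2}{3q}. \tag{8}
$$

(iii) *The correction.* Let $\bar\phi_k$ be the $\mathbb P_0$-density of $V_k$, and put
$$
\sigma_k=\frac{R^{-1}-(1-\eta)\phi_k}{\eta},\qquad\rho_k=\frac{1-(1-\eta)\bar\phi_k}{\eta}.
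$$
By (6) and (8), $\sigma_k$ is a probability density with $\sigma_k\ge\frac1{2R}$. We have $\rho_0=1$ and $\sum_l\sigma_k(l,v)=\rho_k(v)\le1/\eta$. Since $\sum_lh_{k,l}'=R$, a change of variables also gives
$$
\sum_l\sigma_k\big(l,h_{k,l}(v)\big)\,h_{k,l}'(v)=\rho_{k-1}(v).
$$
We can therefore define $\mathbb P_1$ by starting from a uniform $Y$ and, given the past with $V_{k-1}=v$, choosing $L_k=l$ with probability
$$
\sigma_k\big(l,h_{k,l}(v)\big)\,h_{k,l}'(v)\big/\rho_{k-1}(v).
$$
By induction, $(L_k,V_k)$ has density $\sigma_k$ under $\mathbb P_1$. The transition probabilities have a positive lower bound, so the $\mathbb P_1$-density of $(Y,\mathbf L)$ lies between a positive constant and $1$. The mixture $(1-\eta)\mathbb P_0+\eta\mathbb P_1$ satisfies assertions 1 and 3. ∎

The labels $L_k$ are dependent, so the edges between covariates would alter them if we used them as covariates directly. We store each label in two covariates, from which the vine itself recovers it.

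**Lemma 5 (encoding).** *Let $N$ be a multiple of $R$. Let $S,T,\xi,\zeta$ be independent and uniform on $\mathbb Z_R,\mathbb Z_N,\mathbb I,\mathbb I$, respectively, and set*
$$
P=\frac{\frac NR(T\bmod R)+\lfloor T/R\rfloor+\zeta}{N},\qquad Z=\frac{((T+S)\bmod N)+\xi}{N}.
$$
*Let $P^\ast$ and $Z^\ast$ be the conditional probability integral transforms of $P$ given $Z$ and of $Z$ given $P$. Then each of $P,Z,P^\ast$ is uniform given $S$, and*
$$
Z^\ast=\frac{((S+\Theta)\bmod R)+\xi}{R},\qquad\text{where }\Theta=\max\{0,T+R-N\}.
$$

*Proof.* The integer part of $NP$ is a permutation of $\mathbb Z_N$ applied to $T$. Given $S$, so is that of $NZ$. Hence $P$ and $Z$ are uniform given $S$.

Given $Z$, the variable $T$ is uniform on $R$ cyclically consecutive values, one in each residue class modulo $R$. The corresponding cells of $P$ are ordered by residue. Thus $P^\ast=((T\bmod R)+\zeta)/R$, which is uniform given $S$.

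Given $P$, the variable $Z$ is uniform on the cells $T,\dots,T+R-1$ modulo $N$. Exactly $\Theta$ of them wrap around to the left end. The rank of the occupied cell, counted from $0$, is therefore $(S+\Theta)\bmod R$. ∎

**Theorem 6 (realization).** *Assume (5) and let $\varepsilon\in(0,1)$. There is $d_0$ such that for every regression vine with $d\ge d_0$ there are $C\in\mathcal C_{ac}^d$ and disjoint Borel sets $E_1,\dots,E_m\subseteq\mathbb I^{d-1}$ with $\mu_A(E_j)\ge(1-\varepsilon)\pi_j$ and*
$$
K_C(\mathbf x,[0,\cdot\,])=G_j,\qquad K_{\psi(C)}(\mathbf x,[0,\cdot\,])=F_j\qquad\text{for }\mathbf x\in E_j .
$$

*Proof.* Apply Lemma 4 with $\eta=\varepsilon/2$, and then Lemma 2 with the resulting $M$.

(i) *Construction of $C$.* Take independent triples $(T_k,\xi_k,\zeta_k)$, $k\le M$, as in Lemma 5, with corresponding $\Theta_k$. Let $\mathcal N$ be convolution on $\mathbb Z_R^M$ with the distribution of $(\Theta_1,\dots,\Theta_M)$. Since $\mathbb P(\Theta_k\ne0)<R/N$, this finite matrix tends to the identity as $N\to\infty$. Hence $\tilde f(y,\cdot)=\mathcal N^{-1}f(y,\cdot)$ converges uniformly to $f$. By assertion 3 of Lemma 4 we can fix $N$ with
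$$
\tilde f\ge(1-\eta)f_0,\qquad MR/N\le\varepsilon/2.
$$
As $\mathcal N$ preserves sums, $\tilde f$ is a probability density.

Independently of the triples, let $(Y,\mathbf S,J)$ take values in $\mathbb I\times\mathbb Z_R^M\times\mathbb Z_{m+1}$, with density $(1-\eta)\pi_jG_j'(y)w_j(\mathbf s)$ for $j\ge1$ and density $\tilde f-(1-\eta)f_0$ for $j=0$. Put $L_k=(S_k+\Theta_k)\bmod R$. Then $(Y,\mathbf L)$ has density $f$. Each $S_k$ is uniform, because $L_k$ is uniform and convolution with the distribution of $\Theta_k$ is invertible.

Let $(X_{a_k},X_{b_k})=(P_k,Z_k)$ be the encoding of $S_k$ from Lemma 5. Store $J$ in the last three covariates by additive secret sharing: take fresh uniform $W_1,W_2\in\mathbb Z_{m+1}$, set $W_3=(J-W_1-W_2)\bmod(m+1)$, and place $X_{d-i}$ uniformly in $I_{m+1,W_i+1}$ for $i=1,2,3$. Let all other covariates be fresh uniform variables. The resulting vector has a copula $C\in\mathcal C^d_{ac}$ as its distribution function.

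We record two independence properties:

- **(a)** Each of $P_k,Z_k,P_k^\ast$ is independent of the collection of all ingredients other than $(T_k,\xi_k,\zeta_k)$.
- **(b)** Any two covariates with indices outside $\{a_1,b_1,\dots,a_M,b_M\}$ are independent of each other, and jointly independent of $(Y,\mathbf S,J)$ and the triples.

(ii) *Edges between covariates.* We show by induction on $|\Delta(a,b)|$ that $B_{ab}=\Pi$ for $a,b<d$, unless $\{a,b\}=\{a_k,b_k\}$ for some $k$. By (3) and the induction hypothesis, $U_{a;b}=X_a$ with two exceptions:

- if $a=a_k$ and $b_k\in\Delta(a,b)$, then $U_{a;b}=P_k^\ast$;
- if $a=b_k$ and $a_k\in\Delta(a,b)$, then $U_{a;b}=Z_k^\ast$.

On an edge other than the $\{a_k,b_k\}$, properties (a) and (b) show that the two pseudo-observations are independent unless they are $Z_k^\ast$ and $Z_l^\ast$. Lemma 2 excludes this case.

(iii) *Edges containing the response.* We show by induction on $a$ that $H_{d;a}=h_{k,L_k}$ if $a=b_k$, and $H_{d;a}=\mathrm{id}$ otherwise. By the induction hypothesis, $U_{d;a}=V_l$, where $l$ is the number of indices $b_k<a$.

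If $a$ is not one of the $b_k$, then $U_{a;d}=X_a$. Since $V_l$ is a function of $(Y,\mathbf S,T_1,\dots,T_l)$, it is independent of $X_a$ by (a) or (b).

If $a=b_k$, then $U_{d;a}=V_{k-1}$ and $U_{a;d}=Z_k^\ast=(L_k+\xi_k)/R$, where $\xi_k$ is independent of $(Y,\mathbf L)$. By assertion 1 of Lemma 4, the conditional distribution function of $V_{k-1}$ given $L_k$ is $h_{k,L_k}$. This completes the induction, and (4) gives
$$
F_C=h_{M,L_M}\circ\dots\circ h_{1,L_1}.
$$

(iv) *Conclusion.* Observing $\mathbf X$ is equivalent to observing $(\mathbf S,J)$ together with auxiliary variables independent of $(Y,\mathbf S,J)$. Hence $G_C=G_j$ on $\{J=j\}$ for $j\ge1$. The event $\{J=j,\ \Theta_1=\dots=\Theta_M=0\}$ is determined by $\mathbf X$ and has probability at least $(1-\varepsilon/2)^2\pi_j$. On it we almost surely have $\mathbf L=\mathbf S$ and $w_j(\mathbf S)>0$, so $F_C=F_j$. Removing a null set yields $E_j$. ∎

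For instance, one may take every $G_j=\mathrm{id}$. Outside a set of measure $\varepsilon$ the response is then uniform given the covariates, while the vine reports any prescribed smooth distributions whose quantile functions average to the identity.

**Theorem 7 (characterization).** *Fix an arbitrary regression vine in each dimension $d\ge3$. A pair $(G,F)$ is calibrated if and only if there are $C_d\in\mathcal C^d_{ac}$ with $(G_{C_d},F_{C_d})\to(G,F)$ in distribution as $d\to\infty$.*

*Proof.* For continuous $\varphi$, the map $(G,F)\mapsto\int\varphi\circ F\,dG$ is bounded and continuous on $\mathcal F^2$. Calibration therefore passes to limits, and Lemma 3 gives one implication.

Conversely, let $(G,F)$ be calibrated. Choose random elements $(\tilde G_n,\tilde F_n)$ of $(\mathcal F^1)^2$ with finitely many values that converge almost surely to $(G,F)$. We recalibrate them in the usual way:
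$$
G_n=\tilde G_n\circ(\mathbb E\tilde G_n)^{-1},\qquad\Lambda_n=\mathbb E\big[G_n\circ\tilde F_n^{-1}\big],\qquad F_n=\Lambda_n\circ\tilde F_n .
$$
The values of $(G_n,F_n)$ satisfy (5). Since $\mathbb E\tilde G_n\to\mathrm{id}$ uniformly, $G_n\to G$ almost surely. Consequently
$$
\int\varphi\,d\Lambda_n=\mathbb E\int\varphi\circ\tilde F_n\,dG_n\longrightarrow\mathbb E\,\varphi(F(Y))=\int\varphi\,d\lambda .
$$
So $\Lambda_n\to\mathrm{id}$ uniformly, and $F_n\to F$ almost surely. Apply Theorem 6 to $(G_n,F_n)$ with $\varepsilon=1/n$, and let $n$ grow sufficiently slowly with $d$. ∎

### 3.2. Vines conditioning on the response

All remaining vines are covered by the next theorem. They include the three-dimensional vine of [10], to which the cube example of [7] refers.

**Theorem 8.** *Fix a vine with $d\in\Delta(a,b)$ for some edge $\{a,b\}$. For every pair $(G,F)$ there are linkages $C_n\in\mathcal C^d_{ac}$ with $(G_{C_n},F_{C_n})\to(G,F)$ in distribution. If $\mathbb EF=\mathrm{id}$, they can be chosen so that every $\psi(C_n)$ is a linkage too.*

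*Proof.* Let all covariates except $X_a,X_b$ be fresh uniform variables. By induction, every edge with one of them in its conditioned set carries $\Pi$. By (2), $b\notin\Delta(a,d)$ and $a\notin\Delta(b,d)$. So $B_{ad}$ and $B_{bd}$ are marginal copulas, and $U_{a;b},U_{b;a}$ are the conditional probability integral transforms of $X_a,X_b$ given $Y$.

(i) *Discretization.* Realize $(G,F)$ on $(\mathbb I,\lambda)$. For a prime $q$ and $j\in\mathbb Z_q$, let $(G^{(j)},F^{(j)})$ be its average over $I_{q,j+1}$. As $q\to\infty$, these step functions converge to $(G,F)$ in mean with respect to the uniform norm.

Let $g(j,c)$ be the mass that $G^{(j)}$ gives to $I_{q,c}$. The matrix $g$ is doubly stochastic. If $\mathbb EF=\mathrm{id}$, define a doubly stochastic matrix $f$ from $F$ in the same way. Otherwise let $f(j,c)$ be $1/q$ times the $F^{(j)}$-mass of $I_{q,c}$ for $j\neq0$, and set $f(0,c)=1-\sum_{j\ne0}f(j,c)\ge0$.

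(ii) *Construction.* Put $k=q^2$ and $\mathbb A=\mathbb Z_q^{2k}$, with unit vectors $e_i$. Let $\mathbb B$ be the set of non-constant affine maps $\mathbb A\to\mathbb Z_q$. The $q$ sets $\{(x,\ell)\in\mathbb A\times\mathbb B:\ell(x)=j\}$ have equal size. The invertible affine maps $\gamma$ of $\mathbb A$ act on each of them by $(x,\ell)\mapsto(\gamma x,\ell\circ\gamma^{-1})$. This action is transitive: translate $x$ to $0$, and use that the linear group is transitive on non-zero linear forms.

Draw $c$ uniformly from $\{1,\dots,q\}$, and then $\alpha$ from $g(\cdot,c)$ and $\beta$ from $f(\cdot,c)$. Independently draw $\gamma$ and $\sigma\in\mathbb Z_k$ uniformly. Realize all these finite-valued variables as functions of a uniform variable $Y$ in such a way that $Y\in I_{q,c}$. For $1\le i\le k$ put
$$
\ell_i(x)=\alpha x_i+\beta\sum_{i'\le k,\ i'\ne i}x_{i'}+x_{k+i}.
$$
Split the range of $X_a$ into equal cells indexed by $\mathbb Z_k\times\mathbb A$ in lexicographic order, and that of $X_b$ into equal cells indexed by $\mathbb B$. Draw $i\in\{1,\dots,k\}$ uniformly and independently of $Y$. Place $X_a$ and $X_b$ independently and uniformly in the cells
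$$
\big((i+\sigma)\bmod k,\ \gamma e_i\big)\qquad\text{and}\qquad\ell_i\circ\gamma^{-1}.
$$
Let $C$ be the distribution function of $(\mathbf X,Y)$.

(iii) *The two kernels.* Set $\chi(\mathbf x)=\ell(x)$ when $x_a$ lies in a cell $(\cdot,x)$ and $x_b$ lies in the cell $\ell$. Then $\chi(\mathbf X)=\alpha$. By transitivity, given $(c,\alpha,\beta,i)$ the vector $\mathbf X$ is uniform on this level set of $\chi$, which has volume $1/q$. So $(\mathbf X,c)$ has density $g(\chi(\mathbf x),c)$, and summing over $c$ shows that $C$ is a linkage.

Given $Y$, each of $X_a,X_b$ is uniform on $k$ distinct cells. The rank of the cell of $X_a$ is $(i+\sigma)\bmod k$, while that of $X_b$ does not involve $\sigma$. Hence $B_{ab}=\Pi$. Under $\psi(C)$ the two covariates are thus conditionally independent given $Y$, which amounts to using an independent copy $i'$ of $i$ for $X_b$. Then $\chi(\mathbf X)$ equals $\alpha$ if $i'=i$ and $\beta$ otherwise. By transitivity again, $(\mathbf X,c)$ has density
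$$
\tfrac1k\,g(\chi(\mathbf x),c)+\big(1-\tfrac1k\big)f(\chi(\mathbf x),c)
$$
under $\psi(C)$. If $f$ is doubly stochastic, $\psi(C)$ is therefore a linkage.

On $\{\chi=j\}$ with $j\ne0$, the function $G_C$ agrees with $G^{(j)}$ at all multiples of $1/q$. At these points $F_C$ differs from $F^{(j)}$ by at most $q/(q+k-1)\le1/q$. Under $C$, $\chi(\mathbf X)$ is uniform on $\mathbb Z_q$. Since all functions involved are monotone and $G,F$ are continuous, letting $q\to\infty$ proves the theorem. ∎

## 4. Mean Regression

A bound for regression vines will be called *sharp* if, for any choice of a regression vine in each dimension, it is approached by suitable $C_d\in\mathcal C^d_{ac}$ as $d\to\infty$. In the proofs we write $G=G_C$, $F=F_C$ and $V=F(Y)$. One family of examples settles most sharpness questions.

**Example 9 (two-point forecasts).** Let $W$ be uniform, and let $s,t:\mathbb I\to\mathbb I$ be measurable with $s(w)\le w\le t(w)$. On $\{W\in I_{N,i}\}$ let $G_N$ be uniform on $I_{N,i}$. Let $F_N$ spread mass uniformly as follows:

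- mass $\frac1N$ on $I_{N,i}$;
- mass $\frac{i-1}N$ on a cell $I_{N,i'}$ with $i'<i$ closest to $s(W)$;
- mass $\frac{N-i}N$ on a cell $I_{N,i'}$ with $i'>i$ closest to $t(W)$.

Then $F_N(y)=y$ on $I_{N,i}$, so $(G_N,F_N)$ is calibrated. As $N\to\infty$, the two distributions converge weakly, almost surely, to
$$
\delta_W\qquad\text{and}\qquad W\delta_{s(W)}+(1-W)\delta_{t(W)}. \tag{9}
$$
By Theorem 7 and a diagonal argument, (9) is a limit in distribution of pairs $(G_{C_d},F_{C_d})$ for the topology of weak convergence. All error measures in this section are continuous under such limits.

### 4.1. Bounds for the $L^p$-error

**Theorem 10.** *For regression vines, $C\in\mathcal C^d_{ac}$ and $p\in[1,\infty)$, the following bound holds and is sharp:*
$$
\|r_C-r_{\psi(C)}\|_{A,p}^p\le\frac{2-4^{-p}}{2p+1}.
$$

*Proof.* Monotonicity of $F$ gives $Y(1-V)\le r_{\psi(C)}(\mathbf X)\le Y+(1-Y)(1-V)$. Hence
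$$
|Y-r_{\psi(C)}(\mathbf X)|\le\max\{Y,1-Y\}\cdot\max\{V,1-V\}.
$$
Both $Y$ and $V$ are uniform, and $r_C(\mathbf X)=\mathbb E(Y\mid\mathbf X)$. The inequalities of Jensen and Cauchy–Schwarz therefore give the bound
$$
\mathbb E\max\{Y,1-Y\}^{2p}=\frac{2-4^{-p}}{2p+1}.
$$
In Example 9 take $(s,t)=(w,1)$ for $w\le\frac12$ and $(s,t)=(0,w)$ otherwise. The two means in (9) then differ by $\max\{W,1-W\}^2$, which proves sharpness. ∎

For $p=1$ the bound is $\frac7{12}$. For $p=2$ it is $\frac{31}{80}$, whereas the constant prediction $\frac12$ has squared error at most $\frac1{12}$. Conditioning on the response allows still larger errors, already in dimension three.

**Theorem 11.** *For every fixed vine that is not a regression vine,*
$$
\sup_{C\in\mathcal C^d_{ac}}\|r_C-r_{\psi(C)}\|^p_{A,p}=\frac{2-2^{-p}}{p+1}.
$$
*If both $C$ and $\psi(C)$ are required to be linkages, the suprema of $\|r_C-r_{\psi(C)}\|^p_{\Pi,p}$ and $D_{\Pi,p}(C,\psi(C))^p$ are $\frac1{p+1}$ and $\frac12$, the bounds in (1).*

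*Proof.* The upper bounds follow from $|Y-r_{\psi(C)}(\mathbf X)|\le\max\{Y,1-Y\}$, Jensen's inequality and (1). For the lower bounds apply Theorem 8 with $G_N$ from Example 9 and let $N\to\infty$. For the first assertion, let $F_N$ be uniform on whichever of $I_{N,1}$ and $I_{N,N}$ is farther from $W$. For the second, let $F_N$ be uniform on the cell containing $1-W$. Then $\mathbb EF_N=\mathrm{id}$, and the two errors tend to $\mathbb E|2W-1|^p=\frac1{p+1}$ and $\mathbb E|2W-1|=\frac12$. ∎

In the last construction $Y$ is nearly a function of two independent covariates, and $r_{\psi(C)}$ is nearly the mirror image $1-r_C$.

### 4.2. Bounds for $D_{A,p}$

The extent to which the simplified model misses the distribution of $Y$ under the true covariate distribution is measured by
$$
\kappa(C)=\int_{\mathbb I}|\mathbb EF_C(y)-y|\,dy.
$$

**Theorem 12.** *For regression vines and $C\in\mathcal C_{ac}^d$,*
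$$
D_{A,p}(C,\psi(C))^p\le\frac2{p+2},\qquad D_{A,1}(C,\psi(C))\le\frac5{12}+\kappa(C).
$$
*The first bound is sharp. The second is sharp for every prescribed limit of $\kappa(C_d)$ in $[0,\frac14]$.*

*Proof.* By Jensen's inequality, replacing $G(y)$ by $\mathbf 1_{\{Y\le y\}}$ can only increase the left-hand sides. We have
$$
\int_{\mathbb I}|\mathbf 1_{\{Y\le y\}}-F(y)|^p\,dy\le YV^p+(1-Y)(1-V)^p,
$$
and by Hölder's inequality each summand has expectation at most $\frac1{p+2}$. This proves the first bound.

For the second, put $u(y)=\mathbb E[(1-F(y))\mathbf 1_{\{Y\le y\}}]$ and $v(y)=\mathbb E[F(y)\mathbf 1_{\{Y>y\}}]$. The integral of a uniform variable over an event of probability $x$ is at most $x-x^2/2$. Hence
$$
u(y)\le\mathbb E[(1-V)\mathbf 1_{\{Y\le y\}}]\le y-\tfrac{y^2}2,\qquad v(y)\le\mathbb E[V\mathbf 1_{\{Y>y\}}]\le(1-y)-\tfrac{(1-y)^2}2 .
$$
Also $u(y)-v(y)=y-\mathbb EF(y)$. Integrating $u+v=2\min\{u,v\}+|u-v|$ gives
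$$
D_{A,1}(C,\psi(C))\le4\int_0^{1/2}\big(y-\tfrac{y^2}2\big)dy+\kappa(C)=\tfrac5{12}+\kappa(C).
$$

In Example 9, the choice $(s,t)=(0,1)$ gives $D_{A,p}^p\to\frac2{p+2}$ and $\kappa\to\frac14$. For the choice $s=\min\{w,1-w\}$, $t=\max\{w,1-w\}$, the forecast in (9) puts mass $\max\{W,1-W\}$ at $1-W$ and the rest at $W$. Its expectation is $\lambda$, so $\kappa\to0$, and
$$
D_{A,1}\to\mathbb E\big[|2W-1|\max\{W,1-W\}\big]=\tfrac5{12}.
$$
Using the two choices with probabilities $\theta$ and $1-\theta$ preserves calibration and gives $\kappa\to\frac\theta4$ and $D_{A,1}\to\frac5{12}+\frac\theta4$. ∎

**Corollary 13.** *For a regression vine, suppose that $\psi(C)$ has covariate copula $A$, as it does when $d=3$ or $C$ is a linkage. Then*
$$
\|r_C-r_{\psi(C)}\|_{A,1}\le D_{A,1}(C,\psi(C))\le\tfrac5{12}.
$$

*Proof.* Disintegrating $\psi(C)$ gives $\kappa(C)=0$. ∎

For independent covariates, keeping the response out of the conditioning sets thus strictly improves on Theorem 11. We do not claim that $\frac5{12}$ is optimal for linkages. Checkerboard versions of $Y=X_1+X_2\bmod1$ (compare [8]) place the supremum of $D_{\Pi,1}(C,\psi(C))$ in $[\frac13,\frac5{12}]$, and its exact value remains open.

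We close the section by showing that no fixed dimension suffices in Theorem 7.

**Theorem 14 (fixed dimension).** *For every regression vine and $C\in\mathcal C^d_{ac}$,*
$$
D_{A,1}(C,\psi(C))\le\tfrac23-\mathrm e^{-3/2}(2\mathrm e)^{-(d-1)} .
$$

*Proof.* For $H\in\mathcal F$ with measure $\mu_H$, let $H^\#(v)=\sup_{z\ne v}|z-v|/|H(z)-H(v)|$. We use the classical covering argument for the maximal function. By continuity, every $v$ with $H^\#(v)>t$ lies in a relatively open interval $I$ with $\lambda(I)>t\mu_H(I)$. A compact set of such points is covered by finitely many of these intervals, with no point covered more than twice. So $\mu_H(H^\#>t)\le2/t$, and therefore $\int\log^+H^\#\,d\mu_H\le1+\log2$.

Apply this conditionally on $U_{a;d}$. The variables $M_a=H_{d;a}^\#(U_{d;a})$ then satisfy $\mathbb E\log^+M_a\le\log(2\mathrm e)$. By (4), $|y-Y|\le|F(y)-V|\prod_{a<d}M_a$. Since $\mathbb E\int_{\mathbb I}\log|y-Y|\,dy=-\frac32$, Jensen's inequality gives
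$$
\mathbb E\int_{\mathbb I}|F(y)-V|\,dy\ge\mathrm e^{-3/2}(2\mathrm e)^{-(d-1)}.
$$
It remains to take expectations, as in Theorem 12, in the identity
$$
\int_{\mathbb I}|\mathbf 1_{\{Y\le y\}}-F(y)|\,dy=YV+(1-Y)(1-V)-\int_{\mathbb I}|F(y)-V|\,dy. \qquad ∎
$$

## 5. Quantile Regression

In this section the vine is a regression vine, $C\in\mathcal C^d_{ac}$ and $\tau\in(0,1)$. Write $Q=Q_C^\tau(\mathbf X)$ and $\hat Q=Q^\tau_{\psi(C)}(\mathbf X)$. Since $G$ is continuous and $Y<\hat Q$ is equivalent to $V<\tau$,
$$
G(Q)=\tau,\qquad\mathbb E\,G(\hat Q)=\mathbb P(Y<\hat Q)=\tau. \tag{10}
$$
The mean of $Q$ lies between $\frac\tau2$ and $\frac{1+\tau}2$ by [7, Theorem 19]. The range for $\hat Q$ is wider.

**Theorem 15.** *The following bounds hold and are sharp:*
$$
\frac{\tau^2}2\le\int Q^\tau_{\psi(C)}\,d\mu_A\le1-\frac{(1-\tau)^2}2 .
$$

*Proof.* By (10) and uniformity of $Y$,
$$
\mathbb E\hat Q\ge\mathbb E\big[Y\mathbf 1_{\{Y<\hat Q\}}\big]\ge\tfrac{\tau^2}2,\qquad\mathbb E[1-\hat Q]\ge\mathbb E\big[(1-Y)\mathbf 1_{\{Y\ge\hat Q\}}\big]\ge\tfrac{(1-\tau)^2}2.
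$$
In Example 9 take $(s,t)=(0,w)$ and $(s,t)=(w,1)$. For $W\ne\tau$, the forecasts in (9) have the unique $\tau$-quantiles $W\mathbf 1_{\{W<\tau\}}$ and $1-(1-W)\mathbf 1_{\{W>\tau\}}$, respectively. Unique quantiles pass to weak limits, and their means are the two bounds. ∎

For the quantile error we can bound the whole distribution.

**Theorem 16.** *For every $a\in(0,1]$,*
$$
\mu_A\big(|Q_C^\tau-Q^\tau_{\psi(C)}|\ge a\big)\le\min\Big\{\tau,\frac{1-a}\tau\Big\}+\min\Big\{1-\tau,\frac{1-a}{1-\tau}\Big\}. \tag{11}
$$

*Proof.* If $\hat Q-Q\ge a$, then $G(1-a)\ge\tau$ and $G(\hat Q)\ge G(a)$. If $Q-\hat Q\ge a$, then $G(a)\le\tau$ and $G(\hat Q)\le G(1-a)$. The indicator of $\{|Q-\hat Q|\ge a\}$ is therefore bounded by each of
$$
1,\qquad\frac{G(1-a)}\tau+\frac{1-G(a)}{1-\tau},\qquad G(\hat Q)+\frac{1-G(a)}{1-\tau},\qquad\frac{G(1-a)}\tau+1-G(\hat Q).
$$
By (10) and $\mathbb EG=\mathrm{id}$, the smallest of their four expectations is the right-hand side of (11). ∎

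**Example 17.** Fix $0<\theta<\tau<\theta'<1$. Put $I^-=[0,\theta\theta']$ and $I^+=[1-(1-\theta)(1-\theta'),1]$, and let $I^0$ be the interval between them. Split each of $I^-$ and $I^+$ into $N$ equal cells, and let $\varepsilon>0$ be smaller than the lengths of $I^-$ and $I^+$. Define $(G,F)$ by the following table. Cells are chosen uniformly, masses are spread uniformly, and $F$ is extended linearly to $F(0)=0$ and $F(1)=1$.

| Probability | Masses of $G$ | $F$ |
|---|---|---|
| $\theta$ | $\theta'$ on a cell of $I^-$, the rest on $I^0$ | $\theta G$ on $[0,1-\varepsilon]$ |
| $\theta'-\theta$ | all on $I^0$ | $\theta+(\theta'-\theta)G$ on $[\varepsilon,1-\varepsilon]$ |
| $1-\theta'$ | $1-\theta$ on a cell of $I^+$, the rest on $I^0$ | $\theta'+(1-\theta')G$ on $[\varepsilon,1]$ |

Then $\mathbb EG=\mathrm{id}$. In the three cases $F(Y)$ is uniform on $[0,\theta]$, $[\theta,\theta']$ and $[\theta',1]$, so the pair is calibrated. Both $G$ and $F$ take the value $\tau$ exactly once, so their $\tau$-quantiles pass to the limit in Theorem 7.

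Now let $N\to\infty$, $\varepsilon\to0$ and $\theta,\theta'\to\tau$. The distance between the two quantiles converges in distribution to the mixture, with weights $\tau$ and $1-\tau$, of the uniform distributions on $[1-\tau^2,1]$ and $[1-(1-\tau)^2,1]$. The survival function of this mixture is continuous and equals the right-hand side of (11).

Combining Theorem 16 with Example 17 and integrating over $a$ gives our last result.

**Corollary 18.** *The bound (11) is sharp simultaneously for all $a$. In particular, the following bound holds and is sharp:*
$$
\|Q^\tau_C-Q^\tau_{\psi(C)}\|_{A,1}\le\tfrac12+\tfrac32\,\tau(1-\tau).
$$

For the median the constant is $\frac78$. The worst cases for different levels cannot all occur together. The constants average to $\frac34$, whereas the argument of [7, Theorem 21], which works separately for each $\mathbf x$, together with Theorem 12 gives the sharp bound
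$$
\int_{\mathbb I}\|Q_C^\tau-Q^\tau_{\psi(C)}\|_{A,1}\,d\tau=D_{A,1}(C,\psi(C))\le\tfrac23 .
$$

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* We use induction on the size of $\Delta=\Delta(a,b)$. The case $\Delta=\emptyset$ is clear. Otherwise $U_{a;b}$ and $U_{b;a}$ are conditional probability integral transforms for absolutely continuous pair copulas, hence uniform.

Given $\mathbf X_\Delta$, the two compositions in (3) that produce them are fixed absolutely continuous distribution functions $\Phi_a,\Phi_b$. By the substitution rule, their densities $\varphi_a,\varphi_b$ are products of pair copula densities from lower trees, each evaluated at the corresponding pseudo-observations. Every such factor is positive $\mu_C$-almost surely, because a density is almost surely positive at a random point drawn from it.

The conditional distribution of $(X_a,X_b)$ given $\mathbf X_\Delta$ is therefore absolutely continuous with respect to the measure with density $\varphi_a\otimes\varphi_b$. The map $(\Phi_a,\Phi_b)$ sends this measure to Lebesgue measure on $\mathbb I^2$. Hence $B_{ab}$ is absolutely continuous.

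Finally, all factors in the density of $\psi(C)$ are positive $\mu_C$-almost surely. Since $C$ is absolutely continuous, $\mu_C\ll\mu_{\psi(C)}$. ∎

*Proof of Lemma 2.* Colour a triple $a<b<c$ in $\{1,\dots,d-4\}$ red if $a\in\Delta(b,c)$ and blue otherwise. By Ramsey's theorem [13], if $d$ is large enough in terms of $M$, there are $2M$ indices $a_1<b_1<\dots<a_M<b_M$ all of whose triples have the same colour. Let $k<l$. If the colour is blue, then $a_k\notin\Delta(b_k,b_l)$. If it is red, then $b_k\in\Delta(b_l,a_l)$, and (2) gives $a_l\notin\Delta(b_l,b_k)$. ∎

For C-vines and D-vines all triples have the same colour, so $d_0=2M+4$ suffices for them.
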